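# Speed Limits for Steering: Sharp Small-Step Bounds on How Much VSPO Can Beat GRPO in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-Steered Policy Optimization (VSPO) draws the rollouts of a GRPO group from steered copies of the current policy. Its bandit analysis argues for a speed-up over reward-shaped GRPO by comparing two upper bounds, which leaves the size of the true speed-up open. We determine how large it can be in the small-step limit of that model. Both methods run on the same bandit with the same step size, and the steering may be adaptive and fully informed. Let groups have size $G$, and let steering raise each arm's average sampling probability by a factor of at most $C$; the original analysis has $C=1$. Under the exact expected update, the speed-up never exceeds $C\sqrt{G(G+1)/(G-1)}$, and this is tight up to a factor $1+o(1)$ as $G\to\infty$. When the primary reward is constant and the population scores of the original analysis are used, the supremum of the speed-up is exactly $C\frac{G}{G-1}\sqrt{z_+z_-}$, where $z_+$ and $-z_-$ are the extreme standardized steering intensities. For $C=1$ this equals $\sqrt{G/(G-1)}$ for the two-sided scheme of the original theory, and $\sqrt{5/2}$ for the five equally spaced intensities reported with its experiments.

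## 1 Introduction

Language models are often trained for a behavior, such as brevity, alongside correctness. The usual approach adds a behavioral term to the reward and runs GRPO [2]. Zhang et al. [1] proposed VSPO, which instead generates the rollouts at different steering intensities and pays a bonus for the intensity. They support it with a bandit analysis: under an alignment condition, their iteration bound for VSPO is smaller than their bound for GRPO.

This comparison does not say how much faster VSPO actually is. The GRPO bound may be loose, and a better steering vector might do far more than the alignment condition certifies. To limit the gain, one must show that GRPO is fast on *every individual bandit*, relative to the best steering rule for that bandit. This is not evident, because steering can act on the ranks of the arms, whereas GRPO's normalization can be dominated by a few outliers.

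We make this comparison using the gain–loss ratio at the target reward. GRPO raises its logarithm at a rate bounded below independently of the bandit, while steering can raise it only at a rate set by the range of its advantages. Our contributions are as follows.

- **A limit for all bandits.** In the small-step limit of the exact finite-group update, the largest speed-up is $(1+o(1))C\sqrt G$ as $G\to\infty$, where $C$ bounds the upsampling (Proposition 1).
- **The exact value of an intensity set.** For a constant primary reward, we find the largest small-step speed-up of every intensity set under population scores. For symmetric sets, we also find it up to a factor $1+o(1)$ under the exact update (Proposition 2).
- **Arbitrary step sizes.** In the discrete model of [1], if steering does not trade primary reward for behavior and the tolerance is below the smallest gap, GRPO needs at most $\sqrt{G/(G-1)}$ times as many iterations as VSPO, plus explicit additive terms (Proposition 3).

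## 2 Related Work

The closest work is [1]. It bounds the iteration counts of both methods from above and bounds its alignment margin, but gives no lower bound on an iteration count. For other forms of guidance, Torres et al. [3] study the bias of guided gradient estimators, and Phan et al. [4] study learning time in a two-response model. For binary rewards, Davis and Recht [5] identify the objective induced by GRPO, Rad et al. [6] describe its replicator flow, and Heckel et al. [7] show that its weighting is time-optimal under a budget on the weights. Zhou et al. [8] treat the GRPO gradient as a U-statistic, a viewpoint that we also use. Our comparison allows any number of reward levels and keeps the random group standard deviation. We know of no earlier sharp, bandit-by-bandit bound on the gain from steering.

Our proofs borrow several classical ideas. The gain–loss ratio and its link to extreme density ratios come from Bernardo and Ledoit [12]. Lemma 5 is a form of the Bhatia–Davis inequality [13], and the bound on a standardized value is Samuelson's [14]. Our extremal steering rule is a form of truncation selection [15]. Lemma 7 bounds the Fisher–Rao length of an exponential tilting path, and its Cauchy–Schwarz step resembles the analysis of cooling schedules in [11]. Lengths of such canonical paths have been compared with Riemannian distance in [9, 10]. We compare them instead with the density ratios of any policy that has the same expected reward.

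## 3 Speed Limits for Vector Steering

### 3.1 Model Overview

**Theoretical Setup.** We use the bandit of [1]. Arm $i$ has primary reward $x(i)$, behavioral reward $y(i)$ and scalarized reward $r(i)=x(i)+\alpha y(i)$, with $\alpha>0$. The unique maximizer $i^\star$ of $r$ also maximizes $y$. Write $J(\pi)=\mathbb E_\pi r$ and $\Delta_i=r(i^\star)-r(i)$, and let $\Delta_{\min},\Delta_{\max}$ be the extreme positive gaps. The initial policy $\pi_0$ has full support. The goal is $J(\pi)\ge r(i^\star)-\varepsilon$, where $0<\varepsilon<r(i^\star)-J(\pi_0)$.

For rewards $R\in\mathbb R^G$, $G\ge2$, the advantages are
$$\zeta_g(R)=\frac{R_g-\bar R}{\bar\sigma},\qquad \bar\sigma^2=\frac1{G-1}\sum_g(R_g-\bar R)^2,$$
with $0/0=0$. We use the constants
$$\omega=1-\frac1G,\qquad Z=\frac{G-1}{\sqrt G},\qquad \kappa_G=\omega\sqrt{\frac{G-1}{G+1}},\qquad \kappa_G'=\omega\,\mathbb E\frac1{\tau_{\exp}}.$$
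Here $\tau_{\exp}$ is the root-mean-square (rms) deviation of $G-1$ independent standard exponentials from their average. Lemma 8 shows that $\kappa_G'$ is finite for $G\ge4$ and tends to $1$.

**GRPO.** Draw $a_1,\dots,a_G$ independently from $\pi_t$, and set $R_g=r(a_g)$.

**VSPO.** A *steering rule* chooses distributions $\nu_t^1,\dots,\nu_t^G$ and bonuses $b_1,\dots,b_G$, knowing the bandit and the history. Draw $a_g\sim\nu_t^g$ independently, and set $R_g=x(a_g)+b_g$. The rule has *upsampling level* $C\ge1$ if
$$\frac1G\sum_g\nu_t^g(i)\le C\,\pi_t(i)\qquad\text{for all } i,t.$$
The algorithm of [1] has $b_g=\alpha\beta_g$ for fixed intensities $\beta_g$. Its analysis uses the *two-sided scheme*: half of the group comes from each of $\pi_t^\pm$, where $\pi_t=(\pi_t^++\pi_t^-)/2$, and the bonuses are $\alpha\,\mathbb E_{\pi_t^\pm}y$. That scheme has $C=1$.

**KL-Regularized Update.** Given a score $A_t$, the update of [1] is
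$$\pi_{t+1}(i)\propto\pi_t(i)\,e^{\eta s_t(i)},\qquad s_t(i)=\frac{A_t(i)}{G\pi_t(i)}.\tag{1}$$
The empirical score is $\widehat A_t(i)=\sum_g\mathbf 1\{a_g=i\}\zeta_g(R)$. We consider two deterministic versions:

- the **mean score** $\mathbb E\widehat A_t(i)$;
- the **population score** of [1], namely $\mathbb E\big[\sum_g\mathbf 1\{a_g=i\}(R_g-\bar R)\big]\big/\sqrt{\mathbb E\bar\sigma^2}$.

For GRPO, the population score gives $s_t=\omega(r-J(\pi_t))/\sigma_t$, where $\sigma_t^2=\operatorname{Var}_{\pi_t}r$.

Both scores sum to zero over the arms. As $\eta\to0$, with one unit of time equal to $1/\eta$ iterations, (1) becomes
$$\dot\pi_t(i)=\pi_t(i)\,s_t(i).$$
We call this the *mean flow* or the *population flow*, according to the score. Let $T^{\rm GRPO}$ and $T^{\rm VSPO}$ be the first times at which the flows reach the goal. The **speed-up** is $T^{\rm GRPO}/T^{\rm VSPO}$.

### 3.2 Theoretical Analysis

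**Proposition 1 (Speed limit for all bandits).** *In the mean flow, every bandit, tolerance and steering rule of level $C$ satisfy*
$$T^{\rm GRPO}\le\frac{CZ}{\kappa_G}\,T^{\rm VSPO}=C\sqrt{\frac{G(G+1)}{G-1}}\;T^{\rm VSPO}.$$
*For $G\ge4$, the supremum of the speed-up is at least $CZ/\kappa_G'$. Hence it equals $(1+o(1))C\sqrt G$ as $G\to\infty$, uniformly in $C$.*

The matching example uses a primary reward that is a better-scaled copy of $r$, so part of its gain is not due to steering. To isolate steering, take $x$ constant, as for a prompt on which every response is correct. For fixed intensities $\beta_1,\dots,\beta_G$, not all equal, define
$$z_g=\zeta_g(\beta),\qquad z_+=\max_g z_g,\qquad z_-=-\min_g z_g.$$

**Proposition 2 (Value of an intensity set).** *Let $b_g=\alpha\beta_g$. Take the supremum of the speed-up over bandits with constant $x$, tolerances, and steering rules of level $C$.*

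*(a) In the population flow, the supremum equals*
$$C\,\frac{G}{G-1}\sqrt{z_+z_-}.$$

*(b) In the mean flow, if $z_+=z_-=z$, the supremum is at most $Cz/\kappa_G$. For $G\ge4$ it is at least $Cz/\kappa_G'$.*

For $C=1$, this gives the following values.

| Intensities | Population flow (exact) | Mean flow (upper bound) |
|---|---|---|
| Two values, $G/2$ rollouts each | $\sqrt{G/(G-1)}$ | $\sqrt{G(G+1)}/(G-1)$ |
| $G$ equally spaced values | $\sqrt{3G/(G+1)}$ | $\sqrt{3G/(G-1)}$ |
| $(-0.3,-0.15,0,0.15,0.3)$, as in [1] | $\sqrt{5/2}\approx1.58$ | $\sqrt{15}/2\approx1.94$ |
| $(-1,0,\dots,0,1)$ | $G/\sqrt{2(G-1)}$ | $\frac{G}{G-1}\sqrt{(G+1)/2}$ |

The first row also covers the two-sided scheme, whose standardized bonuses are $\pm\sqrt\omega$ or all zero when $x$ is constant. Its entire population gain is a factor that tends to $1$ as the group grows. The last row is the best possible design in (a), since $2z_+z_-\le z_+^2+z_-^2\le G-1$.

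We next keep the step size finite and let $x$ vary. Write $N^{\rm GRPO}$ and $N^{\rm VSPO}$ for the numbers of iterations of (1) needed to reach the goal. Following [1], put $\delta_{x,t}=\mathbb E_{\pi_t^+}x-\mathbb E_{\pi_t^-}x$, define $\delta_{y,t}$ likewise, and let $C_0=\sum_i\Delta_i\pi_0(i)/\pi_0(i^\star)$.

**Proposition 3 (Arbitrary step size).** *Use population scores, any $\eta>0$, and $\varepsilon<\Delta_{\min}$. Then*
$$N^{\rm GRPO}\le\frac1{2\eta\omega}\log\frac{C_0}{\varepsilon}+\log\frac{\Delta_{\max}}{\Delta_{\min}}+1.\tag{2}$$
*Suppose also that VSPO is two-sided, that $\delta_{x,t}\delta_{y,t}\ge0$ for all $t$, and that*
$$w:=\frac{\sum_{i:\,x(i)=x(i^\star)}\pi_0(i)(\Delta_i-\varepsilon)^+}{\sum_i\pi_0(i)(\Delta_i-\varepsilon)^+}>0.$$
*Then*
$$N^{\rm GRPO}\le\sqrt{\frac G{G-1}}\;N^{\rm VSPO}+\frac{\log(1/w)}{2\eta\omega}+\log\frac{\Delta_{\max}}{\Delta_{\min}}+1,\tag{3}$$
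*and the coefficient of $N^{\rm VSPO}$ cannot be reduced.*

Here $w$ is the share of the initial shortfall that comes from arms differing from $i^\star$ only in behavior. The GRPO bound in [1] is the first term of (2) multiplied by $\Delta_{\max}/\Delta_{\min}$. So the factor that its VSPO bound improves upon can be replaced by an additive logarithm, without any steering.

**Corollary 4 (Sampled updates).** *Run (1) with empirical scores. Fix the bandit, $\varepsilon$, $G$, $C$ and $\delta>0$. As $\eta\to0$, with probability tending to one uniformly over steering rules of level $C$,*
$$N^{\rm GRPO}\le(1+\delta)\frac{CZ}{\kappa_G}\,N^{\rm VSPO}.$$
*In the setting of Proposition 2(b), $Z$ may be replaced by $z$.*

## 4 Discussion

In the small-step bandit model, the gain from steering is worth at most a bounded increase in GRPO's learning rate. With a constant primary reward, no upsampling and equally spaced intensities, a factor of about $\sqrt3$ covers every steering vector when groups are large. A larger gain in that setting requires upsampling, or intensities that reserve extreme bonuses for a few rollouts.

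These results have limits. The small-step limit is taken with the bandit fixed, so it does not describe the wait for a very rare response at a practical step size. The model also has no parameter sharing between responses. Our results therefore do not conflict with the experiments of [1]. The extremal examples use many arms and steering rules that know their ranking, so they describe the best case for VSPO. The exact mean-flow constants for a fixed $G$ remain open.

## Appendix

Appendix A proves that GRPO is fast on every bandit. Appendix B gives bandits on which those estimates are tight. Appendices C–F prove the results of Section 3 in order.

## A Technical Lemmas

Write $W^\pm=\max(\pm W,0)$. For a threshold $c$ strictly between $\min r$ and $\max r$, define
$$U_c(\pi)=\mathbb E_\pi(r-c)^+,\qquad D_c(\pi)=\mathbb E_\pi(r-c)^-.$$
Then $U_c-D_c=J-c$. At $c=r(i^\star)-\varepsilon$, put $\Phi=\log(D_c/U_c)$ and $\Phi_0=\Phi(\pi_0)>0$. The goal is reached exactly when $\Phi\le0$.

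Along a flow, $\dot U_c/U_c$ and $\dot D_c/D_c$ are weighted averages of $s_t$. Therefore
$$-\dot\Phi\le\max_is_t(i)-\min_is_t(i).\tag{4}$$

We also use a leave-one-out formula. If the entries of $R$ other than $R_g$ have mean $\mu$ and rms deviation $\tau$, then $R_g-\bar R=\omega(R_g-\mu)$ and $\bar\sigma^2=\tau^2+(R_g-\mu)^2/G$. Hence
$$\zeta_g=\frac{\omega(R_g-\mu)}{\sqrt{\tau^2+(R_g-\mu)^2/G}}.\tag{5}$$
As a function of $R_g$, this is nondecreasing, bounded by $Z$ in absolute value, and $(\omega/\tau)$-Lipschitz when $\tau>0$.

**Lemma 5 (Variance at a threshold).** *Let $W$ take finitely many values, including both signs, with mean $\mu$ and variance $\sigma^2$. Put $u=\mathbb E(W^+)^2/\mathbb EW^+$ and $v=\mathbb E(W^-)^2/\mathbb EW^-$. Then $u-\mu$ and $v+\mu$ are positive, and*
$$\sigma^2\le(u-\mu)(v+\mu)\le(u+v)^2/4.$$

*Proof.* Let $U=\mathbb EW^+$ and $D=\mathbb EW^-$. Since $\mu=U-D$ and $\sigma^2=uU+vD-\mu^2$,
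$$(u-\mu)(v+\mu)-\sigma^2=uv\,(1-U/u-D/v).$$
Cauchy–Schwarz gives $U/u\le\Pr(W>0)$ and $D/v\le\Pr(W<0)$, so the right side is nonnegative. The two factors have positive product and positive sum, so both are positive. The last inequality is AM–GM. ∎

**Lemma 6 (Progress of finite-group GRPO).** *Along GRPO's mean flow, $-\dot\Phi\ge2\kappa_G$.*

*Proof.* Let $W_1,\dots,W_{G+1}$ be independent copies of $r(a)-c$, with $a\sim\pi_t$. For $i\ne j$, let $\zeta_i^{(j)}$ be the advantage of $W_i$ in the group obtained by deleting $W_j$. By exchangeability,
$$\dot U_c=\mathbb E\big[W_i^+\zeta_i^{(j)}\big],\qquad \dot D_c=\mathbb E\big[W_j^-\zeta_j^{(i)}\big].$$
The deleted variable is independent of the rest, so
$$D_c\dot U_c-U_c\dot D_c=\mathbb E\big[W_i^+W_j^-(\zeta_i^{(j)}-\zeta_j^{(i)})\big],\qquad U_cD_c=\mathbb E[W_i^+W_j^-].$$
It therefore suffices to prove, for every realization,
$$\sum_{i\ne j}W_i^+W_j^-\big(\zeta_i^{(j)}-\zeta_j^{(i)}\big)\ge2\kappa_G\sum_{i\ne j}W_i^+W_j^-.\tag{6}$$

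Both sides vanish unless both signs occur, so assume that they do. Let $\sigma,u,v$ be the quantities of Lemma 5 for the uniform distribution on the $G+1$ entries. Let $m_j$ be the mean after deleting $W_j$. Deleting an entry cannot increase the sum of squared deviations. So each group has sample standard deviation at most
$$\Sigma=\sigma\sqrt{(G+1)/(G-1)}.$$

For fixed $j$,
$$\sum_{i:\,i\ne j}W_i^+(W_i-m_j)=\sum_{i:\,i\ne j}(W_i^+-m_j^+)(W_i-m_j)\ge0.$$
Enlarging the common denominator of the advantages thus gives
$$\sum_{i:\,i\ne j}W_i^+\zeta_i^{(j)}\ge\frac1\Sigma\sum_{i:\,i\ne j}W_i^+(W_i-m_j).$$
If that group is constant, both sides are zero. In the same way, for fixed $i$,
$$-\sum_{j:\,j\ne i}W_j^-\zeta_j^{(i)}\ge\frac1\Sigma\sum_{j:\,j\ne i}W_j^-(m_i-W_j).$$

Since $m_j-m_i=(W_i-W_j)/G$, the left side of (6) is at least
$$\frac\omega\Sigma\sum_{i\ne j}W_i^+W_j^-(W_i-W_j)=\frac{\omega(u+v)}\Sigma\sum_{i\ne j}W_i^+W_j^-.$$
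Lemma 5 gives $u+v\ge2\sigma$, which proves (6). ∎

**Lemma 7 (Length of the tilting path).** *Suppose a policy $\pi''$ satisfies $J(\pi'')=r(i^\star)-\varepsilon$ and $e^{-\Lambda_-}\pi_0\le\pi''\le e^{\Lambda_+}\pi_0$. Then GRPO's population flow has*
$$\omega\,T^{\rm GRPO}\le\sqrt{\Lambda_+\Lambda_-}.$$

*Proof.* The flow is $\pi_t\propto\pi_0e^{\theta_tr}$ with $\dot\theta_t=\omega/\sigma_t$. It reaches the goal at a finite $\theta$, hence at a finite time $T$. Call its policy at that time $\pi'$.

For any interior threshold $c$, apply Lemma 5 to $W=r-c$. Direct differentiation gives
$$\frac{d}{dt}\log U_c=\frac{\omega(u-\mu)}{\sigma_t},\qquad-\frac d{dt}\log D_c=\frac{\omega(v+\mu)}{\sigma_t}.$$
These rates are positive, and their product is at least $\omega^2$. Define
$$f_+(c)=\log\frac{U_c(\pi')}{U_c(\pi_0)},\qquad f_-(c)=\log\frac{D_c(\pi_0)}{D_c(\pi')}.$$
Both are positive, and Cauchy–Schwarz gives $f_+(c)f_-(c)\ge(\omega T)^2$. The function $f_+$ is constant near $\max r$, and $f_-$ is constant near $\min r$. So both functions, and this inequality, extend continuously to $[\min r,\max r]$.

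It remains to find one threshold in both closed sets $E_\pm=\{c:f_\pm(c)\le\Lambda_\pm\}$. Since $J(\pi')=J(\pi'')$,
$$U_c(\pi')-U_c(\pi'')=D_c(\pi')-D_c(\pi'').$$
For interior $c$, if this difference is nonpositive then $U_c(\pi')\le e^{\Lambda_+}U_c(\pi_0)$, so $c\in E_+$. If it is nonnegative then $D_c(\pi')\ge e^{-\Lambda_-}D_c(\pi_0)$, so $c\in E_-$. The difference vanishes at both endpoints, which gives $\min r\in E_+$ and $\max r\in E_-$. Two nonempty closed sets that cover an interval must intersect. At a common point, $(\omega T)^2\le\Lambda_+\Lambda_-$. ∎

## B Bandits on Which GRPO Is Slow

The *ladder with exponent $p>0$* has arms $0,\dots,K-1$, uniform $\pi_0$, rewards $r(j)=-j^p$ and tolerance $\varepsilon=1/2$. We take $\alpha=1$ and $y=r-x$, specifying $x$ later. Unless stated otherwise, asymptotics are for $K\to\infty$ with all other parameters fixed.

We picture a policy as a partition of $[0,1]$ into consecutive segments of lengths $\pi(0),\pi(1),\dots$. A distribution on $[0,1]$ then induces a distribution on arms.

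**Lemma 8 (Hitting times on the ladder).**

*(a) In the population flow, $T^{\rm GRPO}\ge(1-o(1))\sqrt p\,\log K/\omega$.*

*(b) In the mean flow with $p=1$ and $G\ge4$, $T^{\rm GRPO}\ge(1-o(1))\log K/\kappa_G'$. The constant $\kappa_G'$ is finite and tends to $1$ as $G\to\infty$.*

*Proof of (a).* The policy is proportional to $e^{-\theta j^p}$. Let $\theta\to0$ and $\theta K^p\to\infty$, and put $h=\theta^{1/p}$. For $k=0,1,2$, the Riemann sums
$$h\sum_{j<K}(jh)^{pk}e^{-(jh)^p}$$
converge to $\Gamma(k+1/p)/p$. Hence $\theta\,\mathbb E\Delta\to1/p$ and $\theta\sigma\to1/\sqrt p$.

So for each $\delta>0$ there is an $M$, independent of $K$, such that $\mathbb E\Delta>1/2$ and $\theta\sigma\ge(1-\delta)/\sqrt p$ throughout $MK^{-p}\le\theta\le1/M$. As $dt=\sigma\,d\theta/\omega$, crossing this range takes time at least $(1-\delta)\log(K^p/M^2)/(\omega\sqrt p)$. Let $K\to\infty$ and then $\delta\to0$.

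*Proof of (b).* Let $\tau$ be the rms deviation of $G-1$ independent arms drawn from $\pi_t$. By (5),
$$0\le s_t(j)-s_t(j+1)\le\chi_t:=\mathbb E\min\{\omega/\tau,\,2Z\}.$$
Put $\theta_t=1/K+\int_0^t\chi_{t'}\,dt'$ and $\vartheta=e^{\theta_t}-1$. Then $1\le\pi_t(j)/\pi_t(j+1)\le1+\vartheta$. Summing successive differences, and using $\pi_t(K-1)\le1/K$, gives
$$\pi_t(j)\le\vartheta\sum_{i>j}\pi_t(i)+\frac1K.\tag{7}$$

Fix a small $\delta>0$, and suppose $1/(\delta K)\le\theta_t\le\delta$. Spread the mass $\pi_t(j)$ uniformly over $[j,j+1)$, and let $Q$ be the quantile function of the result. By (7), for almost every $\xi\in(0,1)$,
$$\vartheta\,Q'(\xi)\ge\frac1{1+\delta-\xi}.$$
Generate the $G-1$ arms as $\lfloor Q(\xi_g)\rfloor$, with $\xi_g$ independent and uniform. Let $\tilde\tau$ be the rms deviation of the $Q(\xi_g)$, and $\tau_\delta$ that of the numbers $-\log(1+\delta-\xi_g)$.

The rms deviation is a seminorm, and it is an increasing function of the pairwise distances. Hence $\tau\ge\tilde\tau-1/2$ and $\vartheta\tilde\tau\ge\tau_\delta$. Treating $\tilde\tau\ge1$ and $\tilde\tau<1$ separately also gives $\min\{\omega/\tau,2Z\}\le2Z/\tilde\tau$. Since $\vartheta\le2\delta$, we obtain
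$$\frac{\chi_t}{\vartheta}\le\mathbb E\min\left\{\frac{\omega}{(\tau_\delta-\delta)^+},\ \frac{2Z}{\tau_\delta}\right\}.\tag{8}$$

For $0\le\delta\le1$, $\tau_\delta$ is at least half the rms deviation of the $\xi_g$. That deviation is a multiple of the norm of a vector with bounded density in dimension $G-2\ge2$, so its reciprocal is integrable. Thus $\kappa_G'<\infty$, and by dominated convergence the right side of (8) tends to $\kappa_G'$ as $\delta\to0$.

It follows that $\dot\theta_t\le(\kappa_G'+e_\delta)\theta_t$ on the stated range, where $e_\delta\to0$ as $\delta\to0$, independently of $K$. While $\theta_t\le\delta$, (7) gives $\pi_t(0)<1/2$ for large $K$, so the goal has not been reached. Therefore
$$T^{\rm GRPO}\ge\frac{\log(\delta^2K)}{\kappa_G'+e_\delta}.$$
Let $K\to\infty$ and then $\delta\to0$.

Finally, $\tau_{\exp}\to1$ almost surely as $G\to\infty$. Form $n=\lfloor(G-1)/4\rfloor$ disjoint blocks of four exponentials, and let $Y_k$ be the sum of squared deviations within block $k$. Each $Y_k$ is the squared norm of a three-dimensional vector with bounded density, so $\mathbb E[1/Y_k]<\infty$. Since $(G-1)\tau_{\exp}^2\ge\sum_kY_k$, convexity gives
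$$\mathbb E\,\tau_{\exp}^{-2}\le\frac{G-1}{n}\,\mathbb E[1/Y_1].$$
This is bounded for $G\ge5$. So $1/\tau_{\exp}$ is uniformly integrable, and $\kappa_G'\to1$. ∎

## C Proof of Proposition 1

**Upper bound.** By (5), VSPO's mean score satisfies
$$|A_t(i)|\le Z\sum_g\nu_t^g(i)\le CZG\,\pi_t(i).$$
Thus $|s_t|\le CZ$, and (4) gives $T^{\rm VSPO}\ge\Phi_0/(2CZ)$. Lemma 6 gives $T^{\rm GRPO}\le\Phi_0/(2\kappa_G)$.

**The example.** Take the ladder with $p=1$ and $K=2^L$. Give arm $j$ the *level* $\ell(j)=\lceil\log_2(j+1)\rceil$, and set $x=-\ell$. Then $y(j)=\ell(j)-j\le0$, so $i^\star=0$ maximizes $y$.

Fix a small $\delta>0$. Set all bonuses to zero. Draw every rollout from the distribution on $[0,1]$ that has density $C$ on $[0,\delta]\cup[1-\delta,1]$ and constant density in between. This rule has level $C$. Write $F_k(t)=\pi_t(\ell<k)$, so that $F_k(0)=2^{k-1}/K$ for $1\le k\le L$.

*Step 1: each $F_k$ crosses $[\delta,1-\delta]$ in bounded time.* We have
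$$\dot F_k=\frac1G\,\mathbb E\sum_g\mathbf 1\{\ell(a_g)<k\}\,\zeta_g.$$
The sum is zero unless the group has levels on both sides of the cut. In that case it is a proper partial sum of the advantages sorted in decreasing order. Such partial sums are concave in their length, so the sum is at least $\min\{\max\zeta,-\min\zeta\}$.

Expanding $\sum_g(\max\zeta-\zeta_g)(\zeta_g-\min\zeta)\ge0$ gives $(\max\zeta)(-\min\zeta)\ge\omega$. Each factor is at most $Z$, so each is at least $\omega/Z=1/\sqrt G$. Hence $F_k$ is nondecreasing.

When $F_k\in[\delta,1-\delta]$, the group is split with probability at least $\delta^2$. With $t_0=G^{3/2}/\delta^2$, it follows that $F_k(t)>\delta$ implies $F_k(t+t_0)>1-\delta$. Define
$$m_t=\max\{k:F_k(t)\le\delta\},\qquad n_t=\max\{k:F_k(t)\le1-\delta\}.$$
Positions in $[\delta,1-\delta]$ have levels in $[m_t,n_t]\subseteq[0,L]$. Moreover, $n_{t'}\le m_t$ whenever $t'\ge t+t_0$.

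*Step 2: good times.* Fix $k\in\{1,\dots,L\}$, and let $d_t$ be the distance from $k-\frac12$ to $[m_t,n_t]$. Call $t$ *good* if $n_t-m_t<\delta d_t$. At a good time, either $k\le m_t$ or $k>n_t$.

Suppose $k\le m_t$. Then $F_k\le\delta$, so arms of level below $k$ are upsampled by exactly $C$. Condition on one rollout being such an arm. With probability at least $1-2CG\delta$, all the others have levels in $[m_t,n_t]$. In (5) we then have $R_g-\mu\ge d_t$ and $\tau\le\delta d_t$. So the conditional mean advantage is at least
$$Z_\delta:=\frac{\omega}{\sqrt{\delta^2+1/G}}-4CG\delta Z,$$
which tends to $Z$ as $\delta\to0$. Thus $\dot F_k\ge CZ_\delta F_k$.

If $k>n_t$, the same argument for arms of level at least $k$ gives $\dot F_k\ge CZ_\delta(1-F_k)$. In both cases, $\log\frac{F_k}{1-F_k}$ increases at rate at least $CZ_\delta$.

*Step 3: bad times.* Take any family of bad times spaced at least $t_0$ apart. By Step 1, their intervals $[m_t,n_t]$ are ordered and have disjoint interiors. At most one of them contains $k-\frac12$.

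Each interval has length at least $\delta d_t$. So on either side of $k-\frac12$, the distances grow outward by a factor of at least $1+\delta$, while staying in $[\frac12,L]$. The family therefore has $O(\log L)$ members. Taking a maximal family shows that the bad times have total measure $O(\log L)$, uniformly in $k$.

*Conclusion.* Steps 1–3 give
$$1-F_k(t)\le K\,2^{1-k}L^{O(1)}e^{-CZ_\delta t}.$$
An arm of level $k$ has gap below $2^k$, so
$$\mathbb E_{\pi_t}\Delta\le\sum_{k=1}^L2^k\,(1-F_k(t))\le KL^{O(1)}e^{-CZ_\delta t}.$$
Hence $T^{\rm VSPO}\le(1+o(1))\log K/(CZ_\delta)$. Combine this with Lemma 8(b), and let $\delta\to0$. ∎

## D Proof of Proposition 2

**Upper bounds.** When $x$ is constant, the advantages are the deterministic numbers $z_g$. Both scores then equal $A_t(i)=\sum_gz_g\nu_t^g(i)$, so
$$-Cz_-\le s_t(i)\le Cz_+.$$
If $T^{\rm VSPO}<\infty$, VSPO's policy at that time satisfies Lemma 7 with $\Lambda_\pm=Cz_\pm T^{\rm VSPO}$. This gives the upper bound in (a). For (b), combine (4) with Lemma 6.

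**The example.** Take the ladder with $x=0$ and $p=z_-/z_+$. Order the rollouts so that $z_1\ge\dots\ge z_G$. Choose non-overlapping intervals $I_1,\dots,I_G\subset[0,1]$, ordered from left to right, each of length $1/(CG)$. Let $I_1$ start at $0$ and $I_G$ end at $1$. Rollout $g$ samples uniformly from $I_g$. This rule has level $C$.

The cumulative masses $F_j=\sum_{i<j}\pi_t(i)$ all solve the same scalar equation,
$$\dot F=\phi(F):=C\sum_gz_g\,\big|I_g\cap[0,F]\big|.$$
The function $\phi$ is Lipschitz. It is positive on $(0,1)$, because proper partial sums of the sorted $z_g$ are positive. It equals $Cz_+F$ on $I_1$ and $Cz_-(1-F)$ on $I_G$.

Starting from $j/K$, the mass $F_j$ therefore enters $I_G$ by time $\log(K/j)/(Cz_+)+O(1)$, uniformly in $j$. Consequently
$$1-F_j(t)=O\big((K/j)^p\,e^{-Cz_-t}\big).$$
Since $j^p-(j-1)^p\le\max\{1,p\}\,j^{p-1}$,
$$\mathbb E_{\pi_t}\Delta=\sum_{j=1}^{K-1}\big(j^p-(j-1)^p\big)\big(1-F_j(t)\big)=O\big(K^p\log K\;e^{-Cz_-t}\big).$$
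Thus $T^{\rm VSPO}\le(1+o(1))\log K/(Cz_+)$.

By Lemma 8(a), the population speed-up is at least
$$(1-o(1))\,\frac{Cz_+\sqrt p}{\omega}=(1-o(1))\,\frac{C\sqrt{z_+z_-}}{\omega}.$$
When $z_+=z_-$ we have $p=1$, and Lemma 8(b) gives the lower bound in (b). ∎

## E Proof of Proposition 3

For $\varepsilon<\Delta_{\min}$,
$$\Phi(\pi)=\log\sum_{i\ne i^\star}\frac{\pi(i)}{\pi(i^\star)}\cdot\frac{\Delta_i-\varepsilon}{\varepsilon},\qquad\Phi_0\le\log\frac{C_0}\varepsilon.\tag{9}$$

**GRPO.** The iterates are $\pi_t\propto\pi_0e^{-\theta_t\Delta}$, with $\theta_{t+1}=\theta_t+\eta\omega/\sigma_t$. By (9), $\Phi$ is a convex function of $\theta$. Let $k_t$ be the value of $-d\Phi/d\theta$ at $\theta_t$. It is a weighted average of the positive gaps, so $k_t\in[\Delta_{\min},\Delta_{\max}]$.

In the notation of Lemma 5, with $W=\varepsilon-\Delta$, we have $u=\varepsilon$ and $k_t=u+v\ge2\sigma_t$. Convexity gives
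$$\Phi(\pi_t)-\Phi(\pi_{t+1})\ge\frac{\eta\omega}{\sigma_t}\,k_{t+1}\ge2\eta\omega\,\frac{k_{t+1}}{k_t}\ge2\eta\omega\Big(1+\log\frac{k_{t+1}}{k_t}\Big).$$
The logarithms telescope, and we obtain
$$N^{\rm GRPO}\le\frac{\Phi_0}{2\eta\omega}+\log\frac{\Delta_{\max}}{\Delta_{\min}}+1.\tag{10}$$
With (9), this proves (2).

**VSPO.** Put $\delta_t=\delta_{x,t}+\alpha\delta_{y,t}$ and $\rho_t=(\pi_t^+-\pi_t^-)/(2\pi_t)\in[-1,1]$. The population score computed in [1, appendix "Population Advantage Score for VSPO"] gives
$$s_t(i)=\frac{\omega\,(x(i)-\mathbb E_{\pi_t}x)+\frac12\rho_t(i)\,(\delta_{x,t}/G+\alpha\delta_{y,t})}{\sqrt{V_t+\delta_t^2/(4\omega)}},$$
where $V_t=\frac12(\operatorname{Var}_{\pi_t^+}x+\operatorname{Var}_{\pi_t^-}x)\ge0$.

The sign assumption gives $|\delta_{x,t}/G+\alpha\delta_{y,t}|\le|\delta_t|$. So the coefficient of $\rho_t(i)$ is at most $\sqrt\omega$ in absolute value. For an arm with $x(i)=x(i^\star)$, one iteration therefore multiplies $\pi(i)/\pi(i^\star)$ by at least $e^{-2\eta\sqrt\omega}$. Keeping only these arms in (9),
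$$\Phi(\pi_t)\ge\Phi_0+\log w-2\eta\sqrt\omega\,t.$$
Hence $\Phi_0\le2\eta\sqrt\omega\,N^{\rm VSPO}+\log(1/w)$. Substituting into (10) proves (3).

**Sharpness.** Use the example of Appendix D with $C=1$ and two intensities, letting $\pi_t^+$ and $\pi_t^-$ be the better and worse halves of $\pi_t$. This gives the same flow, with $w=1$, $\delta_{x,t}=0$ and $\varepsilon<\Delta_{\min}$. Both flows have locally Lipschitz vector fields and strictly increasing $J$. So $\eta N\to T$ for each method as $\eta\to0$, by convergence of Euler's method. Letting $K\to\infty$ afterwards makes the ratio tend to $1/\sqrt\omega$. ∎

## F Proof of Corollary 4

Fix a horizon $T>\Phi_0/\kappa_G$, and stop either process if it leaves the compact set
$$\mathcal K=\{\pi:\pi\ge e^{-CZT-1}\pi_0\}.$$
On $\mathcal K$ the empirical values of $s_t$ are uniformly bounded, and $\sum_i\widehat A_t(i)=0$. So $\pi_{t+1}-\pi_t=\eta\widehat A_t/G+O(\eta^2)$.

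Let $f$ be $\Phi$ or any $\log\pi(i)$. One iteration changes $f$ by $\eta$ times its derivative along the mean flow, plus a martingale difference of size $O(\eta)$, plus $O(\eta^2)$. By Doob's inequality, the last two contributions accumulate to $O(\sqrt\eta)$ in probability over $T/\eta$ iterations, uniformly over steering rules.

The drift of $\log\pi(i)$ is at least $-CZ$. So with probability tending to one, neither process leaves $\mathcal K$ within the horizon. Lemma 6 and (4) then give
$$\eta N^{\rm GRPO}\le\frac{\Phi_0}{2\kappa_G}+o_P(1),\qquad\eta N^{\rm VSPO}\ge\frac{\Phi_0}{2CZ}-o_P(1).$$
In the setting of Proposition 2(b), VSPO's mean score has $|s_t|\le Cz$, so $z$ replaces $Z$ in the second inequality. ∎
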